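# Top-p Distillation: A Computational Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Small language models are often trained on text that a teacher produced by nucleus (top-$p$) sampling. Yu, Li and Zhang showed that restricting the token MDP to the teacher's nucleus costs at most $\log(1/p)$ of soft value per token, and proposed running imitation learning in the restricted MDP. We determine what an efficient learner can extract from data generated there. Our teachers are linear softmax models, which are easy to distill without truncation.

From text alone, the optimal worst-case imitation loss per token is exactly $\log(1/p)$. Behavior cloning attains it, and no statistical query algorithm of polynomial complexity improves on it. With white-box access to the nucleus, the optimal polynomial-time loss is exactly $\log(1+\frac1e\log\frac1p)$, assuming that Learning with Errors is hard. Under the same assumption, no polynomial-time offline method comes within any constant factor of the soft-value guarantee, although a simple online method attains it. All three barriers disappear with unlimited computation.

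## 1 Introduction

Distillation transfers the behavior of a large language model to a smaller one, often by training on the larger model's text (Kim and Rush 2016). That text is commonly decoded by nucleus sampling, which keeps only the most likely tokens up to total mass $p$ (Holtzman et al. 2020). Yu, Li and Zhang (2025) formalized this restriction as the *top-$p$ MDP* $\mathcal M_p$. They proved that its optimal soft $Q$-function is within $\frac{\gamma}{1-\gamma}\log\frac1p$ of the teacher's, and suggested running any inverse reinforcement learning (IRL) algorithm in $\mathcal M_p$.

The motive for IRL is that behavior cloning (BC) can compound its errors (Ross, Gordon and Bagnell 2011). Adversarial and temporal difference (TD) methods are meant to prevent this (Ho and Ermon 2016; Garg et al. 2021). Recent theory has clarified when BC fails. If the expert belongs to the student's class, log-loss BC has horizon-free statistical guarantees (Foster, Block and Misra 2024). Computational barriers arise for misspecified experts (Rohatgi et al. 2025), and online feedback helps with noisy experts (Sriraman et al. 2026).

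A truncated teacher falls outside these negative results, since it is an exactly specified model followed by a known decoding rule. Work on truncated statistics concerns truncation sets that are fixed in advance (Daskalakis et al. 2018; Lee, Mehrotra and Zampetakis 2024), whereas the nucleus depends on both the context and the unknown weights. Khanbayov and Kurban (2026) study the gradients and identifiability of top-$k$ distillation.

We ask whether the good policy that exists in $\mathcal M_p$ can be *found*. Two distinctions matter: (i) text vs. white-box, according to whether the nucleus and its probabilities are recorded; and (ii) offline vs. online, according to whether the teacher can be consulted on the student's own prefixes. Table 1 gives the answer.

| Computation | Data | Imitation loss per token | Soft sub-optimality |
|---|---|---|---|
| unlimited | offline text | $0$ | $\le H\log\frac1p$ |
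| efficient | offline text | exactly $\log\frac1p$ | $\Omega(HB)$ |
| efficient | offline white-box | exactly $\log(1+\frac1e\log\frac1p)$ | $\Omega(HB)$ |
| efficient | online tokens | not studied | $\le H\log\frac1p$ |

*Table 1: Worst-case guarantees up to an additive $\epsilon$, for horizon $H$ and weight norm $B$. The lower bound $\log\frac1p$ is for statistical queries. The other lower bounds assume Learning with Errors.*

The obstacle is that tokens which are never sampled still contribute to the normalizer, and so decide where the nucleus ends. We show that they can act as a hidden noise adversary.

Our cryptographic bounds build on the expression of lattice decryption by halfspaces due to Klivans and Sherstov (2009). Our statistical query bound builds on the moment-matching constructions for Massart noise of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022); see also Diakonikolas et al. (2025) for multiclass noise. It needs a new construction, because our adversary controls only the bottom $1-p$ of the ranking.

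## 2 Preliminaries

**MDP notations.** A prompt $s_1$ is drawn from an unknown distribution. For $t=1,\dots,H$, a policy draws a token $a_t\sim\pi(s_t)$ from the vocabulary $\mathcal V$, and $s_{t+1}=s_t\circ a_t$. We write $\mathbb E_\pi$ for expectation over such rollouts. Returns are undiscounted and logarithms are natural.

**Linear teachers.** A known feature map $\phi$ sends states to $[-1,1]^d$, and $\pi_W(s)=\operatorname{softmax}(W\phi(s))$. The teacher is $\pi^\star=\pi_{W^\star}$ with $\|W^\star\|_F\le B$. The *size* of an instance is $d+|\mathcal V|+H+B$, plus the time to evaluate $\phi$ and the bit lengths of prompts, features and weights. We ignore rounding in $\exp$ and $\log$.

**Top-$p$ projection.** Sort the tokens by decreasing $\pi^\star(\cdot\mid s)$, breaking ties by a fixed order $\prec$. The nucleus $\mathcal A_p(s)$ is the shortest initial segment of mass at least $p$. The projected teacher $\mu=\operatorname{proj}_p\pi^\star$ renormalizes $\pi^\star$ on it, so
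$$\mathrm{KL}(\mu(s)\|\pi^\star(s))=-\log\pi^\star(\mathcal A_p(s)\mid s)\le\log(1/p).\tag{1}$$

**Efficient learners.** A learner is efficient if it runs in time polynomial in the size and $1/\epsilon$, and outputs a polynomial-time sampler of any form. It knows $\phi$, $p$ and $B$, and may roll out its own policies freely.

**Statistical queries (SQ).** An SQ learner (Kearns 1998) submits functions of a prompt and its response with values in $[-1,1]$. It receives their means up to an adversarial error, called the tolerance. Its computation is unrestricted. This covers BC, TD and adversarial training whenever they use the demonstrations through approximate averages of bounded losses and gradients.

**Learning with Errors (LWE).** We use the standard assumption of Regev (2009). For some modulus $q=\operatorname{poly}(n)$ and some error law with $|e|\le q/\sqrt n$, polynomially many samples $(\mathbf a,\langle\mathbf k,\mathbf a\rangle+e\bmod q)$ are computationally indistinguishable from uniform. The key $\mathbf k$ and the vectors $\mathbf a$ are uniform in $\{0,\dots,q-1\}^n$.

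## 3 Method

### 3.1 Notation Setup

**Definition 1 (data from $\mathcal M_p$).** *Text* consists of independent rollouts of $\mu$. *White-box data* also includes the vector $\mu(s_t)$ at every state of those rollouts. An *online* learner may request one token from $\mu(s)$ at each state that it visits.

**Remark on the data.** The experiments of Yu, Li and Zhang sample at temperature one and mask afterwards. Our lower bounds do not cover that pipeline. They concern demonstrations that themselves lie in $\mathcal M_p$.

**Definition 2 (imitation loss and retention).**
$$\mathcal L(\pi)=\frac1H\,\mathbb E_\mu\sum_t\mathrm{KL}(\mu(s_t)\|\pi(s_t)),\qquad \operatorname{ret}(\pi)=\frac1H\,\mathbb E_\mu\sum_t\pi(\mathcal A_p(s_t)\mid s_t).$$

Data processing and Jensen's inequality give, for any random student $\pi$,
$$\mathbb E\,\mathcal L(\pi)\ge-\log\mathbb E\operatorname{ret}(\pi).\tag{2}$$

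**Definition 3 (sub-optimality).**
$$\Delta(\pi)=\mathbb E_\pi\sum_t\mathrm{KL}(\pi(s_t)\|\pi^\star(s_t)).$$

This is the soft value gap $\mathbb E[V^\star(s_1)-V^\pi(s_1)]$ for any reward under which $\pi^\star$ is soft-optimal. By (1), $\Delta(\mu)\le\kappa(p):=H\log(1/p)$, which is the finite-horizon form of the bound of Yu, Li and Zhang.

With these definitions the question becomes: **How small can an efficient learner make $\mathcal L$, and can it reach $\Delta\le\kappa(p)$?**

### 3.2 Optimality in $\mathcal M_p$

Throughout, $p\in(0,1)$ and $\epsilon>0$ are arbitrary. We first record that there is no statistical obstacle.

**Proposition 1 (unlimited computation).** Polynomially many text rollouts suffice to find, with probability $1-\epsilon$, a student with $\mathcal L\le\epsilon$ and $\Delta\le\kappa(p)+\epsilon$.

Our main result identifies the exact price of efficiency. In all lower bounds, expectations include the random choice of the teacher.

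**Theorem 1 (text).**

(a) Log-loss BC attains $\mathbb E\mathcal L\le\log(1/p)+\epsilon$. It is efficient, and it can be run with polynomially many statistical queries of inverse-polynomial tolerance.

(b) Fix any positive integers $H$ and $C$. There are random linear teachers, with $|\mathcal V|$ and $B$ constant and $d$ arbitrarily large, for which the following holds. Against a suitable valid oracle, every learner that makes at most $d^C$ statistical queries of tolerance $d^{-C}$ has
$$\mathbb E\operatorname{ret}\le p+\epsilon,\qquad \mathbb E\mathcal L\ge\log\frac1{p+\epsilon}.$$
Moreover, for each $t\le H$, its own rollout stays in $\mathcal M_p$ for $t$ steps with probability at most $(p+\epsilon)^t$.

White-box data lowers the price to
$$c(p):=\log\Big(1+\frac1e\log\frac1p\Big).$$
At $p=0.8$, this is a drop from $0.223$ to $0.079$ nats per token.

**Theorem 2 (white-box data).**

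(a) Algorithm 1 is efficient and attains $\mathbb E\mathcal L\le c(p)+\epsilon$.

(b) Under LWE, for each $H$ there are random linear instances of size $\operatorname{poly}(n)$ on which every efficient learner with white-box data has $\mathbb E\mathcal L\ge c(p)-\epsilon$ for large $n$.

These losses are measured on the teacher's prefixes. On the student's prefixes they can compound.

**Theorem 3 (offline vs. online).**

(a) Under LWE, there are random linear instances of size $\operatorname{poly}(n)$, with $B\ge n$, on which every efficient learner with white-box data has $\mathbb E\Delta\ge HB/9$ for large $n$.

(b) For every linear teacher, the online Algorithm 2 attains $\mathbb E\Delta\le\kappa(p)+\epsilon$ with $\lceil 2B^2H^2d/\epsilon^2\rceil$ rollouts.

In summary: **On nucleus-sampled text, no SQ method improves on the worst-case imitation loss of BC. White-box data does improve on it. Reaching $\kappa(p)$ efficiently requires more than either kind of offline data, and online tokens suffice.**

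### 3.3 Hard Teachers

All three lower bounds let unsampled tokens set the size of the nucleus.

**Proposition 2 (silent tail).** Suppose that each state determines an element $\xi$ of a finite set $\Omega$, and that the features include a constant. For each $\omega\in\Omega$, let $D_\omega$ be a linear function of the features that equals $0$ when $\xi=\omega$ and is at least $1$ otherwise. Let $M$ *visible* tokens have logits of absolute value at most $1/(20M)$.

Then for any integer-valued $J:\Omega\to[pM+1,M]$, one can add $|\Omega|\lceil2M/p\rceil$ tokens so that the nucleus is exactly the top $J(\xi)$ visible tokens. Each added logit has the form $b_\omega-\beta D_\omega$, with $|b_\omega|=O_{M,p}(1)$ and $\beta=O_{M,p}(\log 2|\Omega|)$.

Hiding the size gives Theorems 2 and 3. For Theorem 1 we must also hide the *ranking*, although it is linear in the features.

**Definition 4 (simple and hidden functions).** Let $\xi=(\xi_j)$ be finitely many independent variables, each uniform on a finite set and each assigned a *cost* in $(0,1]$. The cost of a set of variables is the sum of their costs. A function is *$D$-simple* if it is a sum of functions that each depend on a set of cost at most $D$. A function $g$ is *$k$-hidden* if $\mathbb E[g\mid\xi_S]=\mathbb Eg$ for every set $S$ of cost less than $k$.

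**Proposition 3 (hidden nucleus).** For every positive integer $k$ there exist such variables $\xi$, $2$-simple rational scores $Z_1(\xi),\dots,Z_M(\xi)$, and a set $N(\xi)\subseteq[M]$ such that:

1. $|N|\ge pM+1$, and $Z_a<Z_b$ whenever $a\in N$ and $b\notin N$;
2. $\mathbf 1[a\in N]/|N|$ is $k$-hidden for every $a$;
3. $\Pr(a\in N)\le p+\epsilon$ for every $a$.

We will hide a variable of cost $w$ among $n^w$ independent copies. The scores then need only $O(n^2)$ features, while detecting the nucleus takes $n^{\Omega(k)}$ queries.

## 4 Implementation

**Ranking and scoring.** With white-box data we fit two linear models. One ranks the nucleus above all other tokens. The other estimates probabilities through the loss
$$\ell_s(W)=\mathrm{KL}\big(\mu(s)\,\|\,\pi_W(s)|_{\mathcal A_p(s)}\big)+\Big[\mathrm{KL}(\mu(s)\|\pi_W(s))-\log\tfrac1p\Big]_+,$$
where $|_{\mathcal A}$ denotes conditioning on $\mathcal A$. The first term uses the top-$p$ mask of Yu, Li and Zhang. The second limits the mass that escapes the mask. Both are convex in $W$ and vanish at $W^\star$.

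**Hedging the cutoff.** At test time the size of the nucleus is unknown. We hedge with an equalizer rule, as in universal coding, given by the following probability density on $[0,1]$:
$$\varrho(x)=e^{-c(p)}\cdot\begin{cases}1/p,&x\le p,\\ 1/(ex),&x>p.\end{cases}$$

> **Algorithm 1: Rank, Score, Reweight**
>
> 1. Take one uniformly random state from each white-box rollout.
> 2. By linear programming, find $U$ with $(U\phi(s))_a-(U\phi(s))_b\ge\mathbf 1[b\prec a]$ for all sampled $s$, $a\in\mathcal A_p(s)$ and $b\notin\mathcal A_p(s)$.
> 3. Minimize $\mathbb E\,\ell_s(W)$ over $\|W\|_F\le B$ by averaged projected stochastic gradient descent.
> 4. At a test state $s$, sort the tokens by decreasing $U\phi(s)$, breaking ties by $\prec$. In that order, give them consecutive intervals $I_a\subseteq[0,1]$ of lengths $\pi_W(a\mid s)$. Output $\hat\pi(a\mid s)=\int_{I_a}\varrho$.

**Online training.** Our online method is DAgger (Ross, Gordon and Bagnell 2011) with the log loss, a form of on-policy distillation (Agarwal et al. 2024). It sees only truncated labels, yet it controls the reverse KL to the untruncated teacher.

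> **Algorithm 2: Online Cloning**
>
> Set $W_1=0$ and $G=H\sqrt{2d}$. For $i=1,\dots,T$:
>
> 1. Roll out $\pi_{W_i}$ and request $y_t\sim\mu(s_t)$ at each state.
> 2. Set $g_i=\sum_t(\pi_{W_i}(s_t)-\mathbf e_{y_t})\phi(s_t)^\top$ and $W_{i+1}=W_i-\frac{B}{G\sqrt T}\,g_i$.
>
> Return $\pi_{W_i}$ for a uniformly random $i\le T$.

## 5 Conclusion

For linear teachers, moving to the top-$p$ MDP preserves statistical learnability but carries a computational price. We have determined that price exactly for both text and white-box data. Offline, the resulting errors can destroy the soft-value guarantee, and online feedback restores it.

The results are worst-case statements. Theorem 1(b) is proved for statistical queries rather than for all algorithms, and its teachers have nearly tied logits. Theorem 3(a) uses a feature that performs a cryptographic check. It remains open how the thresholds change when there is a logit margin at the boundary of the nucleus.

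# Technical Appendix

## A Omitted Proofs

We use the standard regret bound for online gradient descent (Zinkevich 2003). Start at $W_1=0$, and take steps of size $B/(G\sqrt T)$ along vectors $-g_i$ of norm at most $G$, with or without projection onto the ball of radius $B$. Then
$$\sum_{i\le T}\langle g_i,W_i-W^\star\rangle\le BG\sqrt T.\tag{3}$$

### A.1 Proposition 1

*Proof.* The weights have bounded bit length, so the class $\Pi=\{\operatorname{proj}_p\pi_W\}$ is finite and $\log|\Pi|$ is polynomial. With probability $1-\epsilon$, maximum likelihood on $m$ rollouts returns $\tilde\pi\in\Pi$ whose rollout law is within squared Hellinger distance $O(\log(|\Pi|/\epsilon)/m)$ of that of $\mu$ (Foster, Block and Misra 2024). Their total variation distance can therefore be made at most any inverse polynomial $\zeta^2$.

Let $\pi=(1-\zeta)\tilde\pi+\zeta\,\mathrm{Unif}(\mathcal V)$. For each $t$ we have $\mathbb E_\mu\mathrm{TV}(\mu(s_t),\tilde\pi(s_t))\le2\zeta^2$. Bounding KL by $\chi^2$ gives $\mathcal L(\pi)=O(|\mathcal V|\zeta)$.

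The rollout laws of $\pi$ and $\mu$ are within $\zeta'=\zeta^2+H\zeta$ in total variation. Now $\Delta$ is the mean of $-\sum_t\log\pi^\star(a_t\mid s_t)$ minus the entropy of the response given the prompt. That sum lies in $[0,H(2B\sqrt d+\log|\mathcal V|)]$. The conditional entropy changes by $O(\zeta'H\log|\mathcal V|+\zeta'\log(1/\zeta'))$. Hence $\Delta(\pi)\le\Delta(\mu)+\epsilon$ for an inverse-polynomial $\zeta$. ∎

### A.2 Proposition 2

*Proof.* Call $e^z$ the weight of a token with logit $z$. Put
$$L=\lceil2M/p\rceil,\qquad T_\omega=\frac{J(\omega)-1/2}{p}-M\in\Big[\frac12,\frac Mp\Big],\qquad \beta=\log\frac{10|\Omega|M}{p}.$$
For each $\omega$, add $L$ tokens with logit $\log(T_\omega/L)-\beta D_\omega$. Each has weight at most $1/2$, so it ranks below every visible token.

Write $J=J(\xi)$. The added tokens for $\omega=\xi$ have total weight $T_\xi$, and all other added tokens have total weight at most $0.1$. Any $j$ visible tokens have total weight within $0.1$ of $j$. Thus $p$ times the total weight of the vocabulary is within $0.2$ of $J-1/2$. The top $J-1$ tokens weigh at most $J-0.9$, and the top $J$ weigh at least $J-0.1$. The nucleus therefore has exactly $J$ tokens. The slack allows the coefficients to be rounded to short rationals. ∎

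### A.3 Proposition 3

*Proof.* Fix an integer $R>\max\{8/\epsilon,\,5/(1-p)\}$. Choose $\alpha\in\frac1R\mathbb Z$ with
$$1-p-\frac5R<\alpha\le1-p-\frac4R,\qquad\text{and put}\qquad\Lambda=\frac{1-1/R}{1-\alpha}.$$

A *block* of size $m$ consists of $m$ independent uniform variables on $\{0,\dots,R-1\}$. Its *window* $I$ is the set of integers within $m^{2/3}$ of the expected sum. By Chebyshev's inequality, the sum lies in $I$ with probability tending to one as $m\to\infty$. Give each variable cost $1/D$, where $D=2|I|=O(m^{2/3})$. Every polynomial of degree at most $D$ in the sum is then $1$-simple.

Steps 1 and 2 give each token a hidden way of visiting the bottom of the ranking. Step 3 builds the main truncation pattern, which is hidden up to a uniformly small error. Steps 4 and 5 cancel that error using the visits.

**Step 1: a hidden density with small support.** Take a block of size $m_1$, with sum $v$, window $I_1$ and $D_1=2|I_1|$. Choose $m_1>(k+1)D_1$ so large that $\Pr(v\notin I_1)\le1/R$. Call $v$ *marked* if $R\mid v$ or $v\notin I_1$. This has probability $\rho\in(0,2/R]$.

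Let $X(v)$ be the polynomial $\prod_{t\in I_1}(v-t)^2$ divided by its maximum over the range of $v$. Define
$$f(v)=1+(1-X(v))\big(R\,\mathbf 1[R\mid v]-1\big),\qquad Y(v)=\prod_{t\in I_1,\ R\nmid t}(v-t)^2.$$
Since $f=X+(1-X)R\,\mathbf 1[R\mid v]$, both $f$ and $Y$ are positive on marked values and zero elsewhere. The function $Y$ is $1$-simple.

The function $f$ is $k$-hidden with mean one. Indeed, multiply a monomial of $1-X$ by any function of fewer than $kD_1$ variables. The product omits some variable of the block. Averaging over that variable annihilates the factor $R\,\mathbf 1[R\mid v]-1$.

**Step 2: capping the number of marks.** Take $M$ independent copies of this block, with sums $v_1,\dots,v_M$, where $R\mid M$. Let $\Sigma\sim\mathrm{Bin}(M,\rho)$ count the marked ones, and put $K=kD_1$. We claim that, for large $M$, some law on the integers in $[0,3M/R]$ has the same first $K$ moments as $\Sigma$.

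The first $K$ moments of the standardized $\Sigma$ converge to those of a standard Gaussian. The Gaussian moment vector is interior to the convex hull of $\{(x,\dots,x^K):x\in\mathbb R\}$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. The vector is therefore interior to the hull of finitely many points of this curve, and this persists under small perturbations of the vector and of the points. For large $M$, move each point to the nearest standardized integer. These integers are $\rho M+O(\sqrt M)$, which proves the claim. The law can be taken rational, since it solves a rational linear program.

Let $F(\Sigma)$ be the density of this law with respect to the binomial law. After tilting by $F$, the marks are exchangeable and keep their factorial moments up to order $K$. So any $K$ marks keep their joint law. The law of the blocks given the marks is unchanged. Hence $F$ has conditional mean one given any $K$ blocks.

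Put $g_a=f(v_a)F$. A set of cost less than $k$ meets fewer than $K$ of these blocks. Conditioning first on those blocks and on block $a$, and then using Step 1, shows that $g_a$ is $k$-hidden with mean one. At most $3M/R$ of the $g_a$ are positive at once.

Write $f_{\min}$ and $f_{\max}$ for the smallest and largest positive values of $f$, and similarly for $Y$. Choose positive rationals $\eta_1<\dots<\eta_M$ with
$$\eta_{a+1}f_{\min}>3\eta_af_{\max},\qquad 2\eta_Mf_{\max}\max F\le1/R.\tag{4}$$

**Step 3: a nearly hidden truncation pattern.** Take one more block, of size $m_0$, with sum $u$, window $I_0$ and $D_0=2|I_0|$. Define
$$h_a=\mathbf 1[u\in I_0]\cdot\mathbf 1[(u+a)\bmod R<\alpha R],\qquad\psi_a=\Lambda\big(h_a-\alpha\mathbf 1[u\in I_0]\big).$$
We claim that, for large $m_0$, there are rational-valued functions $r_a$ of this block such that $|r_a|<\eta_1/2$ and $\psi_a+r_a$ is $k$-hidden.

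Write $\psi_a(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\psi_a(\theta)e^{i\theta u}\,d\theta$. On the interval $I_0$, the function $\psi_a$ is a combination of the characters $e^{2\pi iju/R}$ with $1\le j<R$ and coefficients of modulus at most $\Lambda$. Summing geometric series gives $|\hat\psi_a(\theta)|\le\Lambda R^2$ for $|\theta|\le\pi/R$, uniformly in $m_0$. Fix $\theta_0\le\pi/R$ so small that the frequencies $|\theta|\le\theta_0$ contribute less than $\eta_1/4$ at every point.

For $\theta_0\le|\theta|\le\pi$, write
$$e^{i\theta u}=\prod_{j\le m_0}(b_\theta+\zeta_j),\qquad b_\theta=\mathbb Ee^{i\theta\xi_j}.$$
The $\zeta_j$ are independent, centered and bounded by $2$. Also $|b_\theta|\le b<1$, where $b$ depends only on $R$ and $\theta_0$. Expand the product. The terms with at least $kD_0$ factors $\zeta_j$ are $k$-hidden. The other terms sum to at most
$$(2m_0+1)^{kD_0}\,b^{\,m_0-kD_0}=e^{-\Omega(m_0)}$$
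in absolute value. Since $|\hat\psi_a|\le\Lambda|I_0|$ everywhere, their integral is less than $\eta_1/4$ for large $m_0$.

Taking real parts, $\psi_a$ is at uniform distance less than $\eta_1/2$ from a $k$-hidden function. The $k$-hidden functions form a subspace defined by rational equations, so that function can be chosen rational. This proves the claim. We also take $m_0$ so large that $\Pr(u\notin I_0)\le1/R$.

**Step 4: a hidden token distribution.** Define
$$e_a=(\eta_a+r_a)g_a,\qquad\delta_a=\Lambda h_a+e_a,\qquad\nu_a=\frac{1+\bar\delta-\delta_a}{M},$$
where $\bar\delta$ is the average of the $\delta_a$. By (4), $e_a\in[0,1/R]$.

If $h_a=1$, exactly $\alpha M$ of the $h_b$ equal one. Since $1-\Lambda(1-\alpha)=1/R$, we obtain
$$0\le M\nu_a\le2/R\quad\text{when }h_a=1.\tag{5}$$
If $h_a=0$, then $M\nu_a\ge1-1/R$. The $\nu_a$ sum to one, so $\nu$ is a probability vector. At least $(1-\alpha-3/R)M\ge pM+1$ tokens have $\delta_a=0$, and these tokens maximize $\nu_a$.

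Next, observe that
$$\delta_a=\Lambda\alpha\mathbf 1[u\in I_0]+(\eta_a+\psi_a+r_a)+(\eta_a+r_a)(g_a-1).$$
The first term does not depend on $a$, so it cancels in $\bar\delta-\delta_a$. The second is $k$-hidden by Step 3. The third is a centered $k$-hidden function times a function of disjoint variables, so it is also $k$-hidden. Hence every $\nu_a$ is $k$-hidden.

**Step 5: simple scores.** Choose positive rationals $\lambda_a$ with $\lambda_{a+1}Y_{\min}>\lambda_aY_{\max}$ and $\lambda_MY_{\max}<1$. Let $P_a(u)$ be the polynomial of degree less than $|I_0|$ that agrees with $h_a$ on $I_0$. For a large integer $A$, put
$$Z_a=P_a(u)+\Big(1+A\prod_{t\in I_0}(u-t)^2\Big)\lambda_aY(v_a).$$
These scores are $2$-simple. We claim that
$$\delta_a>\delta_b\ \Longrightarrow\ Z_a>Z_b.\tag{6}$$

First suppose that $e_a>e_b$. Then $F>0$ and $v_a$ is marked. By (4) and $|r_a|,|r_b|<\eta_1/2$, either $v_b$ is unmarked or $a>b$. In both cases $\lambda_aY(v_a)>\lambda_bY(v_b)$.

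Now suppose that $\delta_a>\delta_b$. There are two cases.

- If $u\in I_0$, then $Z_a=h_a+\lambda_aY(v_a)$. Since $e_a\le1/R<\Lambda$, either $h_a>h_b$, or $h_a=h_b$ and $e_a>e_b$. Both possibilities give $Z_a>Z_b$.
- If $u\notin I_0$, then $e_a>e_b$, and the product multiplying $A$ is at least one. There are finitely many configurations, so a large enough $A$ gives $Z_a>Z_b$ in all of them.

This proves (6).

**Step 6: selecting a nucleus.** The vector $\nu$ is a mixture, with rational weights, of the uniform distributions on its nonempty superlevel sets $\{a:\nu_a>x\}$, $x\ge0$. Each such set contains every token with $\delta_a=0$. By (6), each satisfies property 1.

Let $Q$ be a common denominator of the mixture weights over all configurations. Add $k$ uniform variables on $\mathbb Z_Q$, each of cost one. Use their sum modulo $Q$ to select $N$ from the mixture. A set $S$ of cost less than $k$ omits one of these variables, so
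$$\mathbb E\big[\mathbf 1[a\in N]/|N|\ \big|\ \xi_S\big]=\mathbb E[\nu_a\mid\xi_S]=\mathbb E\nu_a.$$
This is property 2.

Finally, $u\bmod R$ is uniform, so $\Pr(h_a=1)\ge\alpha-1/R$. Given the blocks, $\Pr(a\in N)\le M\nu_a$. By (5),
$$\Pr(a\in N)\le1-\alpha+3/R\le p+8/R\le p+\epsilon.\qquad∎$$

### A.4 Theorem 1

*Proof of (a).* The function $\mathcal L(\pi_W)$ is convex in $W$. Its stochastic gradient is $\frac1H\sum_t(\pi_W(s_t)-\mathbf e_{a_t})\phi(s_t)^\top$, which has norm at most $\sqrt{2d}$. By (1) and (3), the average of $T$ projected iterates has expected loss at most $\log(1/p)+B\sqrt{2d/T}$. Each entry of the gradient is the mean of a function with values in $[-1,1]$. Using statistical queries of tolerance $\tau\le1$ changes the gradient bound by a polynomial factor and adds at most $2B\tau\sqrt{d|\mathcal V|}$ to the loss. ∎

*Proof of (b).* Apply Proposition 3 with $\epsilon/2$ and $k=12C$. Let $n\to\infty$, with implicit constants depending on $p$, $\epsilon$, $C$ and $H$.

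**The teachers.** A *context* $x$ is an array whose row $j$ holds $n_j=\lceil n^{\operatorname{cost}(j)}\rceil$ copies of $\xi_j$, with all entries independent. A *key* $\iota$ selects one entry from each row, giving a vector $x_\iota$ distributed as $\xi$. The prompt consists of $H$ independent contexts $x^1,\dots,x^H$. The teacher holds $H$ independent uniform keys $\iota^1,\dots,\iota^H$.

Each position $t$ has its own feature coordinates, which are zero at other positions. There is one indicator for each set of rows of $x^t$ of cost at most two, each choice of one entry per row, and each assignment of values to those entries. Thus $d=\Theta(n^2)$. Every fixed $2$-simple function of $x^t_{\iota^t}$ is linear in the features, with coefficient norm $O(1)$.

Give visible token $a$ the logit $-n^{-k}Z_a(x^t_{\iota^t})$. Apply Proposition 2 with $J=|N|$, taking $D_\omega$ to be the Hamming distance from $x^t_{\iota^t}$ to $\omega$. The nucleus at position $t$ is then $N_t=N(x^t_{\iota^t})$, and $\mu(s_t)$ is within $O(n^{-k})$ of uniform on it. Both $|\mathcal V|$ and $B$ are $O(1)$.

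**The queries.** We use an orthogonality argument in the style of Blum et al. (1994). Let $P_{\boldsymbol\iota}$ be the law of a demonstration. Let $P_0$ have the same prompts, with tokens drawn independently from the fixed vector $\mathbb E\nu$. We claim that every query $\Psi$ satisfies
$$\mathbb E_{\boldsymbol\iota}\big(\mathbb E_{P_{\boldsymbol\iota}}\Psi-\mathbb E_{P_0}\Psi\big)^2=O(n^{-k}).\tag{7}$$

Replace each $\mu(s_t)$ by the uniform law on $N_t$, which changes the mean by $O(n^{-k})$. Then pass to $P_0$ one position at a time. Position $t$ contributes
$$\sum_{a\le M}\mathbb E_x\big[\Psi_a(x)\,G_a(x_{\iota^t})\big],\qquad G_a=\frac{\mathbf 1[a\in N]}{|N|}-\mathbb E\nu_a,$$
where $|\Psi_a|\le1$ and $\Psi_a$ does not depend on $\iota^t$.

Take the orthogonal (Hoeffding) decomposition $G_a=\sum_SG_{a,S}$. Here $G_{a,S}$ depends only on $\xi_S$ and is centered in each of those variables. By property 2, only sets of cost at least $k$ occur. For fixed $a$ and $S$, the functions $G_{a,S}(x_\iota)$ have norm at most one. They are orthogonal for distinct restrictions $\iota_S$, because one of them is centered in an entry that the other does not use. Bessel's inequality gives
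$$\mathbb E_\iota\,\big(\mathbb E_x[\Psi_a(x)G_{a,S}(x_\iota)]\big)^2\le\prod_{j\in S}n_j^{-1}\le n^{-k}.$$
There are $O(1)$ triples $(t,a,S)$, so (7) follows.

Let the oracle answer $\mathbb E_{P_0}\Psi$ whenever that answer is valid, and the true mean otherwise. Consider the run in which every answer comes from $P_0$. Its queries and its output $\pi_0$ are independent of the keys. For large $n$ we have $d^C\le n^{k/4}$. By (7), Chebyshev's inequality and a union bound, the real run differs from this run with probability $O(n^{-k/4})$. It remains to analyze $\pi_0$.

**The student.** Every $n_j$ tends to infinity. So, outside an $o(1)$ fraction of prompts, the empirical distribution of every row is within $o(1)$ of uniform. Fix such a prompt. By property 3, every token $a$ satisfies
$$\Pr\nolimits_{\iota^t}(a\in N_t)\le p+\epsilon/2+o(1).$$
Under the teacher, $s_t$ is independent of $\iota^t$. This gives the retention bound, and (2) gives the loss bound.

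The rollout of $\pi_0$ is independent of all the keys, and the keys are mutually independent. It therefore stays in the nucleus for $t$ steps with probability at most $(p+\epsilon/2)^t+o(1)$. Since $H$ is fixed, the errors are absorbed for large $n$. ∎

### A.5 Theorem 2

Write $c=c(p)$, and let $\mathsf U_\theta$ be the uniform law on $[0,\theta]$. For $\theta\ge p$, integration gives $\int_0^\theta\log\varrho=-c\theta-\theta\log\theta$. Since $\varrho$ is constant on $[0,p]$, it follows that
$$\mathrm{KL}(\mathsf U_\theta\|\varrho)=c+[\log(p/\theta)]_+\qquad(0<\theta\le1).\tag{8}$$

*Proof of (a).* The linear program is feasible, because a large multiple of $W^\star$ satisfies it. Call $U$ *correct* at $s$ if $\mathcal A_p(s)$ is an initial segment of its ranking. On $m$ states, correctness is determined by the signs of at most $m|\mathcal V|^2$ linear forms in $d|\mathcal V|$ variables. The class of error sets therefore has polynomial VC dimension. By the bound for consistent learners (Blumer et al. 1989), polynomially many samples make the expected error probability at most $\epsilon'$.

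The loss $\ell_s$ is convex, nonnegative and $O(\sqrt d)$-Lipschitz, and it vanishes at $W^\star$. By (3), polynomially many steps give $\mathbb E\ell_s(W)\le\epsilon'$.

Fix a state and drop it from the notation. Put $\theta=\pi_W(\mathcal A_p)$, $\sigma=\pi_W|_{\mathcal A_p}$ and $C_p=\sup|\log\varrho|$. Then $|\log(\hat\pi/\pi_W)|\le C_p$, so $\log(\sigma/\hat\pi)$ varies by at most $2C_p$ on the nucleus. Pinsker's inequality gives
$$\mathrm{KL}(\mu\|\hat\pi)=\mathrm{KL}(\mu\|\sigma)+\mathbb E_\mu\log\frac\sigma{\hat\pi}\le\mathrm{KL}(\mu\|\sigma)+\mathrm{KL}(\sigma\|\hat\pi)+2C_p\sqrt\ell.$$

If $U$ is correct, the nucleus occupies the interval $[0,\theta]$. Data processing then gives $\mathrm{KL}(\sigma\|\hat\pi)\le\mathrm{KL}(\mathsf U_\theta\|\varrho)$. Also $\log(1/\theta)\le\mathrm{KL}(\mu\|\pi_W)$. By (8) and the definition of $\ell$,
$$\mathrm{KL}(\mu\|\hat\pi)\le c+\ell+2C_p\sqrt\ell.$$
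If $U$ is incorrect, we still have $\mathrm{KL}(\mu\|\hat\pi)\le\log(1/p)+\ell+C_p$. Averaging gives $\mathbb E\mathcal L\le c+O_p(\sqrt{\epsilon'})$. ∎

*Proof of (b).* **Encrypted cutoffs.** Fix $M$, and encrypt an integer $J\in[pM+1,M]$ as
$$(\mathbf a,b),\qquad b=\langle\mathbf k,\mathbf a\rangle+e+J\lfloor q/(M+1)\rfloor\bmod q.$$
For large $n$, the integer $\xi=b-\langle\mathbf k,\mathbf a\rangle\in[-nq^2,q]$ determines $J$. Set $J(\xi)=M$ for values that cannot occur.

The prompt holds one ciphertext per position. The features are the monomials of degree at most two in the entries of the current ciphertext, each entry divided by $q$. Then $D_\omega=(\xi-\omega)^2$ is linear in the features, with polynomially bounded coefficients. Give the visible tokens $1\prec\dots\prec M$ logit zero. Proposition 2 yields a teacher of size $\operatorname{poly}(n)$ for which $\mu(s_t)$ is the uniform law $\mu_{J_t}$ on $[J_t]$.

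Prompts and white-box data can be simulated from LWE samples and the plaintexts, without the key. We may therefore replace all ciphertexts by uniform ones in any efficient experiment. This changes the mean of a bounded outcome negligibly.

**A least favorable prior.** The density $\varrho$ is nonincreasing and is constant on $[0,p]$. Hence it is a mixture of the laws $\mathsf U_\theta$ for a random $\theta\in[p,1]$, with an atom at $1$. Put $J=\min\{M,\lceil\theta M\rceil+1\}$ and $\bar\mu=\mathbb E\mu_J$.

As $M\to\infty$, the function $M\bar\mu(\lceil xM\rceil)$ converges boundedly to $\varrho(x)$ for almost every $x$. By (8),
$$\mathbb E\,\mathrm{KL}(\mu_J\|\bar\mu)\ \longrightarrow\ -\int_0^1\varrho\log\varrho-\mathbb E\log\theta=\mathbb E\,\mathrm{KL}(\mathsf U_\theta\|\varrho)=c.$$
Fix a large $M$ for which the left side is at least $c-\epsilon/2$, and draw the $J_t$ independently from this law.

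Let $\hat a$ be drawn from the student at the state $s_t$ of a fresh demonstration. Two applications of Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(\mu_{J_t}\|\pi(s_t))\ge\mathbb E\,\mathrm{KL}(\mu_{J_t}\|\bar\mu)-\log\mathbb E\frac{\mu_{J_t}(\hat a)}{\bar\mu(\hat a)},$$
where the ratio is taken to be zero outside $[M]$. The ratio is bounded by a constant. With uniform ciphertexts, $\hat a$ is independent of $J_t$, so the ratio has mean at most one. Under LWE its real mean is at most $1+o(1)$. Averaging over $t$ completes the proof. ∎

### A.6 Theorem 3

*Proof of (a).* LWE implies the existence of a one-way function $\mathsf h$ on $\{0,1\}^n$. Use the encrypted cutoffs of Section A.5, with a constant $M\ge2/(1-p)$ and with $H=2n^2$.

To generate a prompt, draw a fresh uniform $\mathbf w\in\{0,1\}^n$ and publish $\mathsf h(\mathbf w)$. Split the first $n^2$ positions into $n$ groups of size $n$. Every position in group $i$ receives an encryption of $J=M-1+w_i$.

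After these positions, let $\hat w_i$ indicate whether token $M$ occurred in group $i$. In the second half of the rollout, all features vanish except one new coordinate, the *flag* $\mathbf 1[\mathsf h(\hat{\mathbf w})\ne\mathsf h(\mathbf w)]$. The flag has weight $B/2$ on a secret uniform token $a^\circ\in\{1,2\}$, and weight zero on all other tokens. Choose $B=\operatorname{poly}(n)$ with $B\ge n$ so that the remaining weights have norm at most $B/2$.

Under $\mu$, we have $\hat{\mathbf w}=\mathbf w$ except with probability at most $n(1-1/M)^n$. So, up to negligible probability, no demonstration raises the flag and the student is independent of $a^\circ$.

The student's own rollout raises the flag with probability $1-o(1)$. To see this, replace the ciphertexts by uniform ones, which changes that probability negligibly. The test prompt then depends on $\mathbf w$ only through $\mathsf h(\mathbf w)$, and an unflagged rollout inverts $\mathsf h$.

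At a flagged state, $-\log\pi^\star(a\mid s)\ge B/2$ for every $a\ne a^\circ$. Hence
$$\mathrm{KL}(\pi(s)\|\pi^\star(s))\ge\tfrac B2\big(1-\pi(a^\circ\mid s)\big)-\log|\mathcal V|.$$
Average over $a^\circ$ and sum over the last $H/2$ positions. Since $\log|\mathcal V|=O(\log n)$, this gives $\mathbb E\Delta\ge(1-o(1))HB/8$. ∎

*Proof of (b).* Fix a state. Let $z$ and $z^\star$ be the logits of $\pi=\pi_{W_i}$ and of $\pi^\star$. The entries of $\pi-\mu$ sum to zero, so the normalizers cancel and
$$\langle\pi-\mu,\,z-z^\star\rangle=\mathrm{KL}(\pi\|\pi^\star)+\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\|\pi^\star).$$
By (1), the right side is at least $\mathrm{KL}(\pi\|\pi^\star)-\log(1/p)$. Summing along a rollout of $\pi_{W_i}$ gives
$$\mathbb E\big[\langle g_i,W_i-W^\star\rangle\mid W_i\big]\ge\Delta(\pi_{W_i})-\kappa(p).$$
Since $\|g_i\|_F\le G$, inequality (3) yields
$$\frac1T\sum_{i\le T}\mathbb E\,\Delta(\pi_{W_i})\le\kappa(p)+BH\sqrt{2d/T}.$$
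The stated value of $T$ makes the last term at most $\epsilon$. ∎
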